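# Monotone operators on ℝⁿ as summands of subdifferentials, and almost everywhere single-valuedness of Bregman proximal mappings with Legendre kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a Legendre function on $\mathbb R^n$. We prove that the proximal mapping of an arbitrary function, in the sense of the Bregman distance of $g$, has at most one value at almost every point. No second-order assumption on $g$ is needed, although for $n\ge2$ the exceptional set can have Hausdorff dimension $n$. The same conclusion holds for $A\circ B$ whenever $A$ is monotone and $B$ is maximal and strictly monotone on $\mathbb R^n$. The proof passes through a structure theorem: if a maximal monotone operator $A$ on $\mathbb R^n$ has its range in a convex body $K$, then $A+A'=\partial k$ for some maximal monotone $A'$ and some convex function $k$ with subgradients in $nK$. The factor $n$ is optimal up to a factor of two. It follows that the set where a monotone operator on $\mathbb R^n$ is multivalued is covered by countably many d.c. hypersurfaces. We show that this covering property fails in $\ell^2$.

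*Keywords:* Bregman distance; Proximal mapping; Monotone operator; Subdifferential; D.c. hypersurface; Optimal transport

## 1. Introduction

Let $g:\mathbb R^n\to(-\infty,+\infty]$ be a proper lower semicontinuous convex function that is differentiable on $\operatorname{int}(\operatorname{dom}g)\neq\emptyset$. Its *Bregman distance* is
$$D_g(w,x)=g(w)-g(x)-\langle\nabla g(x),w-x\rangle,\qquad x\in\operatorname{int}(\operatorname{dom}g).$$
For $f:\mathbb R^n\to(-\infty,+\infty]$ and $\lambda>0$, the corresponding *Moreau envelope* and *proximal mapping* are
$$e_\lambda f(x)=\inf_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\},\qquad P_\lambda f(x)=\operatorname*{arg\,min}_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\},$$
where only minimizers with a finite value are counted. The kernel $g$ is *Legendre* if it is essentially smooth and essentially strictly convex. It is *1-coercive* if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

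Kan and Song [1] treated 1-coercive Legendre kernels, proper lower semicontinuous $f$, and $\lambda$ below the prox-boundedness threshold $\lambda_f$. They proved that $P_\lambda f$ is single valued everywhere exactly when $\lambda f+g$ is essentially strictly convex. Local results and further equivalences appear in [2,3]. For a general nonconvex $f$, then, some points have several proximal points, and one wants to know how many.

For the Euclidean projection these points form a Lebesgue null set, by a theorem of Erdős [4]. Bauschke, Wang, Ye and Yuan [5] proved the same for Bregman projections when $g$ is a 1-coercive Legendre function of class $C^2$ with positive definite Hessian. The survey [6, Facts 3.5 and 4.4] asks whether coercivity is needed in this result and in its analogue for farthest points. The harder hypothesis to remove is the one on the Hessian. One has $P_\lambda f=A\circ\nabla g$ with $A$ monotone (cf. [1, Theorem 4.1]), and $A$ is multivalued only on a null set. But the gradient of a Legendre function can map a set of positive measure onto a null set, so finer information on $A$ is required.

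The set where a monotone operator is multivalued has been studied since the work of Zarantonello [7] and Mignot [8]. Zajíček [9] covered it, in separable Banach spaces, by countably many Lipschitz hypersurfaces; see also [10]. For subdifferentials of continuous convex functions he obtained the exact answer [11]: the hypersurfaces can be taken to be graphs of differences of convex (d.c.) functions. Veselý [12] obtained an intermediate regularity for general monotone operators. The question of whether d.c. hypersurfaces always suffice goes back to these papers, and as far as we know it has remained open beyond the plane.

In Section 2 we prove that every maximal monotone operator $A$ on $\mathbb R^n$ is, on the interior of its domain, a summand of a subdifferential:
$$A+A'=\partial k,\qquad A'\text{ monotone},\quad k\text{ convex}.$$
This is the reverse of Asplund's decomposition [13], which splits a subdifferential off $A$. In Section 3 we answer the covering question positively in $\mathbb R^n$ and negatively in $\ell^2$. In Section 4 we show that, for every $f$ and almost every $x$, the set $P_\lambda f(x)$ lies in a translate of the affine hull of $\{w:D_g(w,x)=0\}$. For a Legendre kernel it therefore has at most one point. This is a case of a theorem on compositions of two monotone operators, which has no analogue for three. We also obtain a converse to Brenier's theorem [14].

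The scheme of Section 2 is to dualize a positivity statement and then solve a Monge–Ampère equation whose density is built from the test object. It was used in Kähler geometry by Chiose [15] and Popovici [16], and a related argument for convex bodies is in [17]. We apply it to vector fields that have no potential, using the fact that a mapping of the form $A\circ\nabla g$ has nonnegative divergence. The closest results to Section 4 that we know are those of Larman [18] and of Caravenna and Daneri [19], which concern the faces of a single convex body or function.

## 2. Domination of monotone operators by subdifferentials

We write $|C|$ for Lebesgue measure and $L(C)$ for the linear span of $C-C$, with $L(\emptyset)=\{0\}$. A *convex body* is a compact convex set $K$ with nonempty interior, and $N_K$ is its normal cone mapping. For symmetric matrices, $\langle M,S\rangle=\operatorname{tr}(MS)$. We denote by $\eta_\varepsilon$ a standard mollifier supported in the ball of radius $\varepsilon$.

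We use the following facts from [20, Chapter 12]. A monotone operator on $\mathbb R^n$ has a maximal monotone extension, and it has at most one value outside a null set. A maximal monotone operator $T$ has a closed graph and convex values, and it is locally bounded on $\operatorname{int}(\operatorname{dom}T)$. Its domain contains the relative interior of $\operatorname{conv}(\operatorname{dom}T)$, and equals $\mathbb R^n$ if $\operatorname{ran}T$ is bounded. The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.

In particular, if $K$ is a convex body and $\operatorname{ran}T$ meets $\operatorname{int}K$, then the *truncation* $T_K=(T^{-1}+N_K)^{-1}$ is maximal monotone with range in $K$, and
$$T(y)\cap K\subset T_K(y),\qquad T(y)\cap\operatorname{int}K=T_K(y)\cap\operatorname{int}K.\tag{2.1}$$

**Definition 2.1.** Let $A$ be maximal monotone, let $\Omega\subset\operatorname{dom}A$ be open and convex, and let $a(y)$ be the almost everywhere unique element of $A(y)$. A convex function $k:\Omega\to\mathbb R$ *dominates* $A$ on $\Omega$ if, for every $v\in\mathbb R^n$,
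$$\partial_v\langle\nabla k-a,v\rangle\ge0\quad\text{in the sense of distributions on }\Omega.$$

This property is local, and it is preserved when a convex function is added to $k$.

**Lemma 2.1.** *If $k$ dominates $A$ on $\Omega$, then there is a maximal monotone $A'$ such that $\partial k(y)=A(y)+A'(y)$ for every $y\in\Omega$.*

**Proof.** Let $D\subset\Omega$ be the set of full measure where both $A$ and $\partial k$ are single valued, and put $b=\nabla k-a$ on $D$. The Jacobian of $b*\eta_\varepsilon$ has positive semidefinite symmetric part, so $b*\eta_\varepsilon$ is monotone on its convex domain. Since $b$ is continuous relative to $D$, we have $b*\eta_\varepsilon\to b$ on $D$. Hence $b$ is monotone. Let $A'$ be a maximal monotone extension of $b$. Its domain contains $\operatorname{conv}D=\Omega$.

Fix $y\in\Omega$ and a unit vector $v$. Choose $y_i\in D\setminus\{y\}$ with $y_i\to y$ and $(y_i-y)/\|y_i-y\|\to v$. Let $T$ be any of $A$, $A'$, $\partial k$, and let $p_i\in T(y_i)$. The sequence $(p_i)$ is bounded. Each cluster point lies in $T(y)$ and, by monotonicity, maximizes $\langle\cdot,v\rangle$ there. Passing to the limit in $\nabla k(y_i)=a(y_i)+b(y_i)$ gives
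$$\max\langle\partial k(y),v\rangle=\max\langle A(y),v\rangle+\max\langle A'(y),v\rangle.$$
The three sets are compact and convex, so the conclusion follows. □

A *test field* is a smooth compactly supported mapping $M$ from $\mathbb R^n$ to the positive semidefinite symmetric matrices. For a convex body $K$, put
$$\mathcal C_K=\{k:\mathbb R^n\to\mathbb R\ \text{convex}:\ k(0)=0,\ \operatorname{ran}\partial k\subset nK\}.$$
This set is convex, and it is compact under locally uniform convergence. The next lemma gives domination on average against one test field.

**Lemma 2.2.** *Let $m:\mathbb R^n\to K$ be smooth and monotone, and let $S$ be the symmetric part of its Jacobian. For every test field $M$ there is $k\in\mathcal C_K$ such that*
$$\int k\,\operatorname{div}\operatorname{div}M\,dy\ \ge\ \int\langle M,S\rangle\,dy.$$

**Proof.** The matrices $S(y)$ are positive semidefinite, so $I:=\int\langle M,S\rangle\,dy\ge0$. If $I=0$, any $k\in\mathcal C_K$ will do. Otherwise $\nu=I^{-1}\langle M,S\rangle\,dy$ is a compactly supported probability measure. By Brenier's theorem [14], there is a convex function $\varphi:\mathbb R^n\to\mathbb R$ whose gradient pushes the normalized Lebesgue measure on $K$ forward to $\nu$. Put
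$$u(y)=\max_{x\in K}\{\langle x,y\rangle-\varphi(x)\}.$$
Then $k=n(u-u(0))$ belongs to $\mathcal C_K$.

By Alexandrov's theorem [21, Section 6.4], a convex function has a second-order expansion almost everywhere. The matrix in that expansion is the density of the absolutely continuous part of its distributional Hessian. Denote these matrices by $G(x)$ for $\varphi$ and by $H(y)$ for $u$, and set $\tau(x)=\langle S(\nabla\varphi(x)),G(x)\rangle$.

We first bound the mean of $\tau$. For $\varphi_\varepsilon=\varphi*\eta_\varepsilon$, the field $m\circ\nabla\varphi_\varepsilon$ takes its values in $K$, and its divergence is $\langle S(\nabla\varphi_\varepsilon),\nabla^2\varphi_\varepsilon\rangle\ge0$. If $\mathbf n$ is the outer unit normal of $K$, then
$$\int_K\operatorname{div}(m\circ\nabla\varphi_\varepsilon)\,dx=\int_{\partial K}\langle m\circ\nabla\varphi_\varepsilon,\mathbf n\rangle\le\int_{\partial K}\langle x,\mathbf n\rangle=n|K|.$$
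Almost everywhere, $\nabla\varphi_\varepsilon\to\nabla\varphi$ and $\nabla^2\varphi_\varepsilon\to G$. Fatou's lemma gives
$$\frac1{|K|}\int_K\tau\,dx\le n.\tag{2.2}$$

Since $\nu$ is absolutely continuous, for almost every $x\in\operatorname{int}K$ the function $\varphi$ has a second-order expansion at $x$ and $u$ has one at $y=\nabla\varphi(x)$. At such a pair, $u(y)+\varphi(x)=\langle x,y\rangle$ and $\nabla u(y)=x$. For all $v,z$ and small $t$,
$$u(y+tv)+\varphi(x+tz)\ge\langle x+tz,y+tv\rangle.$$
Comparing the terms of order $t^2$ yields $\langle Hv,v\rangle\ge2\langle z,v\rangle-\langle Gz,z\rangle$. Take $z=S(y)v/n$. The positive semidefinite matrix $S^{1/2}GS^{1/2}$ has trace $\tau$, so $\langle GSv,Sv\rangle\le\tau\langle Sv,v\rangle$. Hence
$$H(y)\succeq\Big(\frac2n-\frac{\tau(x)}{n^2}\Big)S(y).\tag{2.3}$$

The singular part of the Hessian of $u$ is positive semidefinite. Therefore (2.2) and (2.3) give
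$$\int u\operatorname{div}\operatorname{div}M\,dy\ge\int\langle M,H\rangle\,dy\ge I\int\frac{\langle M,H\rangle}{\langle M,S\rangle}\,d\nu\ge\frac I{|K|}\int_K\Big(\frac2n-\frac{\tau}{n^2}\Big)dx\ge\frac In.$$
Multiplying by $n$ completes the proof. □

**Theorem 2.1.** *Suppose that $A$ is a maximal monotone operator on $\mathbb R^n$ whose range lies in a convex body $K$. Then $A$ is dominated on $\mathbb R^n$ by a convex function $k$ with $\operatorname{ran}\partial k\subset nK$. Consequently, there is a maximal monotone $A'$ such that*
$$A(y)+A'(y)=\partial k(y)\quad\text{for every }y\in\mathbb R^n.$$

**Proof.** Let $a$ be as in Definition 2.1. For a test field $M$, define a continuous affine function on $\mathcal C_K$ by
$$\Lambda_M(k)=\int k\operatorname{div}\operatorname{div}M\,dy+\int\langle a,\operatorname{div}M\rangle\,dy.$$
The mappings $a*\eta_\varepsilon$ are smooth and monotone, with values in $K$. Apply Lemma 2.2 to them, integrate by parts, and let $\varepsilon\to0$. By compactness of $\mathcal C_K$, we obtain
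$$\max_{\mathcal C_K}\Lambda_M\ge0\quad\text{for every test field }M.\tag{2.4}$$

Let $M_1,\dots,M_r$ be test fields. Suppose that the compact convex set $\{(\Lambda_{M_i}(k))_{i\le r}:k\in\mathcal C_K\}$ misses the nonnegative orthant. Strict separation gives $c_i\ge0$ with $\sum_ic_i\Lambda_{M_i}<0$ on $\mathcal C_K$. This contradicts (2.4) for $M=\sum_ic_iM_i$.

Thus the closed sets $\{\Lambda_M\ge0\}$ have the finite intersection property, and some $k\in\mathcal C_K$ lies in all of them. Taking $M=\chi\,vv^{\mathsf T}$ with $0\le\chi\in C_c^\infty(\mathbb R^n)$ shows that $k$ dominates $A$. Lemma 2.1 gives $A'$. □

The factor $n$ cannot be replaced by any number smaller than $n/2$.

**Example 2.1.** Call $x\in\{-1,1\}^j\times\{0\}^{n-j}$ a *node of level $j$*. For nodes of level $j\le n-1$, put
$$A_0(x)=x_je_j+[-1,1]e_{j+1},$$
where $e_1,\dots,e_n$ is the standard basis and $x_0e_0:=0$. Let $x,x'$ have levels $j\le j'$, and let $p\in A_0(x)$ and $p'\in A_0(x')$. If $j=j'$, both $\langle p,x-x'\rangle$ and $\langle p',x'-x\rangle$ are nonnegative. If $j<j'$, the first is at least $-1$ and the second equals $1$. Hence $A_0$ is monotone. By (2.1), it has a maximal monotone extension $A$ with range in $K=\{p:\|p\|_1\le2\}$.

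Suppose that a convex function $k$ on $\mathbb R^n$ satisfies
$$k'(x;e_{j+1})+k'(x;-e_{j+1})\ge2\quad\text{at every node }x\text{ of level }j\le n-1.\tag{2.5}$$
Then the mean of $k$ over level $j+1$ exceeds its mean over level $j$ by at least $1$. So $k(v)-k(0)\ge n$ for some $v\in\{-1,1\}^n$.

Any $k$ with $\partial k=A+A'$ satisfies (2.5). If also $\operatorname{ran}\partial k\subset cK$, then $k(v)-k(0)\le2c$, whence $c\ge n/2$. For later use, note that (2.5) forces the Euclidean Lipschitz constant of $k$ to be at least $\sqrt n$.

**Corollary 2.1.** *Let $A$ be maximal monotone on $\mathbb R^n$ with $\Omega=\operatorname{int}(\operatorname{dom}A)\ne\emptyset$. Then $A+A'=\partial k$ on $\Omega$ for some convex $k:\Omega\to\mathbb R$ and some maximal monotone $A'$.*

**Proof.** Exhaust $\Omega$ by convex bodies $D_j\subset\operatorname{int}D_{j+1}$, $j\ge1$. Apply Theorem 2.1 to the truncation of $A$ by a ball whose interior contains $A(D_{j+1})$. This gives a Lipschitz convex function $k_j$ on $\mathbb R^n$ that dominates $A$ on $\operatorname{int}D_{j+1}$. Put
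$$k=k_1+\sum_{j\ge2}\max\Big\{0,\ k_j-\max_{D_{j-1}}k_j+t_j\operatorname{dist}(\cdot,D_{j-1})\Big\},$$
where $t_j$ is so large that the second entry is positive outside $\operatorname{int}D_j$. The $j$th term vanishes on $D_{j-1}$, so $k$ is finite and convex on $\Omega$.

Given $y\in\Omega$, let $j\ge1$ be least with $y\in\operatorname{int}D_{j+1}$. Then $k-k_j$ is convex near $y$. Hence $k$ dominates $A$ on $\Omega$, and Lemma 2.1 applies. □

**Corollary 2.2.** *A locally Lipschitz function $f$ on an open convex set $\Omega\subset\mathbb R^n$ is a difference of two convex functions if and only if $\nabla f=b-a$ almost everywhere, where $a$ and $b$ are monotone mappings defined almost everywhere on $\Omega$.*

**Proof.** Necessity is clear. For sufficiency, apply Corollary 2.1 to a maximal monotone extension of $a$, whose domain contains $\Omega$. Then $\nabla(f+k)=b+(\nabla k-a)$ is monotone on a set of full measure. By mollification, $f+k$ is convex. □

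## 3. The set where a monotone operator is multivalued

**Definition 3.1.** A *d.c. surface of codimension $j$* in a Hilbert space is a set
$$\Big\{z+\sum_{i=1}^j\psi_i(z)v_i:z\in Y\Big\},$$
where $Y$ is a closed subspace, $v_1,\dots,v_j$ is a basis of a complement of $Y$, and each $\psi_i$ is a difference of continuous convex functions on $Y$. When $j=1$ it is called a *d.c. hypersurface*.

Every d.c. hypersurface can be written as $\{\xi=0\}$, where
$$\xi=u_1-u_2,\qquad\xi(z+sv)=\xi(z)+s\quad\text{for all }z\text{ and }s,\tag{3.1}$$
with $v$ a fixed vector and $u_1,u_2$ continuous and convex on the whole space.

**Lemma 3.1** (See [11])**.** *If $k:\mathbb R^n\to\mathbb R$ is convex and $1\le j\le n$, then $\{y:\dim\partial k(y)\ge j\}$ is covered by countably many d.c. surfaces of codimension $j$.*

**Theorem 3.1.** *For every monotone operator $A$ on $\mathbb R^n$, there is a Lipschitz convex function $k:\mathbb R^n\to\mathbb R$ such that*
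$$L(A(y))\subset L(\partial k(y))\quad\text{for every }y\in\mathbb R^n.$$
*Consequently, for $1\le j\le n$, the set $\{y:\dim L(A(y))\ge j\}$ is covered by countably many d.c. surfaces of codimension $j$.*

**Proof.** We may assume that $A$ is maximal. For each sufficiently large integer $i$, apply Theorem 2.1 to the truncation of $A$ by the ball $K_i=\{\|p\|\le i\}$. We obtain an $ni$-Lipschitz convex function $k_i$, with $k_i(0)=0$, such that $\partial k_i(y)$ contains a translate of $A(y)\cap K_i$ for every $y$.

The function $k=\sum_i2^{-i}k_i$ is Lipschitz, and each $k-2^{-i}k_i$ is convex. Hence $L(\partial k(y))\supset L(A(y)\cap K_i)$ for all large $i$. The last assertion follows from Lemma 3.1. □

We next recall a device from [11]. Let $k$ be a Lipschitz convex function on a Hilbert space, and let $e$ be a unit vector. Put
$$J_e(y)=[-k'(y;-e),\,k'(y;e)],\qquad k_s(y)=\inf_{t\in\mathbb R}\{k(y+te)-st\}.$$
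If $s\in J_e(y_0)$ for some $y_0$, then $k_s$ is finite and convex, and its Lipschitz constant does not exceed that of $k$. Moreover,
$$k_s\le k,\qquad k_s(y+te)=k_s(y)+st,\qquad k_s(y)=k(y)\ \text{ whenever }s\in J_e(y).\tag{3.2}$$

The following lemma supplies the building blocks of an infinite-dimensional counterexample.

**Lemma 3.2.** *For every $N\ge1$, there are a finite union $D\subset\{y\in\mathbb R^N:\|y\|\le2\sqrt N\}$ of disjoint closed balls, a continuous piecewise affine function $\psi:D\to[0,1]$, and mappings $p,q:D\to\mathbb R^N$ bounded by $3$, with the following properties.*

(i) *The mappings $p$ and $q$ are monotone, and*
$$\langle p(y)-q(y'),y-y'\rangle+\psi(y)-\psi(y')\ge0\quad\text{for all }y,y'\in D.$$

(ii) *If $\psi=h_1-h_2$ on $D$, with $h_1,h_2$ convex on $\mathbb R^N$, then the Lipschitz constant of $h_1$ is at least $\sqrt N$.*

**Proof.** Let $D$ be the union of the closed balls of radius $\delta<1/2$ about the nodes $x\in\mathbb R^N$ of levels $j\le N-1$. For $\|z\|\le\delta$, put
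$$\psi(x+z)=|z_{j+1}|,\qquad p(x+z)=x_je_j+\frac{x}{\sqrt N},\qquad q(x+z)=p(x+z)+\operatorname{sgn}(z_{j+1})e_{j+1}.$$

Within one ball, $p$ is constant and $q-p$ is a subgradient of $\psi$, so the three inequalities in (i) hold. For points in the balls about two distinct nodes $x$ and $x'$, the monotonicity of $A_0$ bounds each of the three expressions below by $\|x-x'\|^2/\sqrt N-13\delta$. This is positive when $\delta$ is small.

In (ii), the function $h_1$ satisfies (2.5), so Example 2.1 applies. □

**Theorem 3.2.** *There is a monotone operator on $\ell^2$ with bounded range that is multivalued at every point of a compact set $E$, where $E$ cannot be covered by countably many d.c. hypersurfaces.*

**Proof.** Let $D_i,\psi_i,p_i,q_i$ be given by Lemma 3.2 for $N=16^i$, $i\ge1$. Let $Y$ be the Hilbert sum of the spaces $\mathbb R^{16^i}$. Identify $\ell^2$ with $Y\times\mathbb R$, and put $e=(0,1)$. On the compact set $\Pi=\prod_i8^{-i}D_i\subset Y$, which carries the product topology, define
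$$\psi(y)=\sum_i16^{-i}\psi_i(8^iy_i),\qquad p(y)=\big(2^{-i}p_i(8^iy_i)\big)_i,\qquad q(y)=\big(2^{-i}q_i(8^iy_i)\big)_i.$$
Let $E$ be the graph of the continuous function $\psi$. Summing the inequalities of Lemma 3.2(i) with weights $16^{-i}$ shows that
$$T(y,\psi(y))=\{(p(y),1),\ (q(y),0)\}$$
is a monotone operator with domain $E$. Its range is bounded.

Suppose that $E$ is covered by countably many d.c. hypersurfaces. By Baire's theorem, one of them, written as in (3.1), contains a nonempty relatively open set $E_0\subset E$. We may assume that $E_0$ lies in an open ball $W$ on which $u_1$ and $u_2$ are Lipschitz. Let $\ell$ be a Lipschitz constant of $\xi$ on $W$. Let $k$ be a Lipschitz convex function on $\ell^2$ that agrees on $W$ with
$$2\max\{u_1,u_2\}=u_1+u_2+|\xi|.$$

We first show that $k$ has a kink in the direction $e$ along part of $E_0$. For every large $r$, the set $E_0$ contains the graph of $\psi$ over a set
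$$O_1\times\dots\times O_r\times\prod_{i>r}8^{-i}D_i,$$
where each $O_i$ is an open ball of $\mathbb R^{16^i}$ on which $\psi_i(8^i\,\cdot)$ is affine. Choose $r$ so large that the component $v''$ of $v$ in the blocks $i>r$ satisfies $\ell\|v''\|\le1/2$. Write $v-v''=w+\sigma e$, where $w$ is tangent to the affine graph over $O_1\times\dots\times O_r$.

Fix a point in each $O_i$, and let $E_1\subset E_0$ be the compact part of $E$ having these first $r$ coordinates. For $z\in E_1$ and small $|s|$, we have $z-sw\in E_0$, so $\xi(z-sw+sv)=s$. Since $z+s\sigma e=(z-sw+sv)-sv''$, it follows that
$$|\xi(z+s\sigma e)|\ge|s|/2.$$
As $\xi(z)=0$, we conclude that $\sigma\ne0$ and that $J_e(z)$ has length at least $1/|\sigma|$.

The closed sets $\{z\in E_1:[\alpha,\beta]\subset J_e(z)\}$, with $\alpha<\beta$ rational, therefore cover $E_1$. One of them contains a nonempty relatively open set $E_2\subset E_1$. By (3.2),
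$$(\beta-\alpha)\psi(y)=k_\alpha(y,0)-k_\beta(y,0)\quad\text{whenever }(y,\psi(y))\in E_2.$$
For every large $i$, the set $E_2$ contains the graph over a slice in which $y_i$ runs through all of $8^{-i}D_i$ and the other blocks are fixed. After rescaling, $\psi_i$ is on $D_i$ a difference of two convex functions with Lipschitz constant $C2^i$, where $C$ does not depend on $i$. Lemma 3.2(ii) gives $C2^i\ge4^i$ for all large $i$, a contradiction. □

## 4. Almost everywhere single-valuedness of the proximal mapping $P_\lambda f$

We return to $\mathbb R^n$. If $T$ is maximal monotone with bounded range, then $\mu_T(F)=|T(F)|$ defines a finite Borel measure. Indeed, it is the image of Lebesgue measure on $\operatorname{ran}T$ under the almost everywhere single-valued mapping $T^{-1}$. This is the weak Jacobian of $T$ studied in [10]. We prove the one property that we need.

**Lemma 4.1.** *If $U$ and $V$ are maximal monotone with bounded ranges, then*
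$$\mu_U\le\sum_{j=1}^{n+1}\binom{n+1}{j}\mu_{U+jV}.$$

**Proof.** Let $T$ be maximal monotone with range in $\{\|p\|\le R\}$, and identify it with its almost everywhere unique value. The mapping $T_\varepsilon=T*\eta_\varepsilon+\varepsilon\,\mathrm{Id}$ is smooth and strongly monotone, hence a diffeomorphism of $\mathbb R^n$.

Let $p'\in T(y')$. Averaging the monotonicity inequality gives $\langle T*\eta_\varepsilon(y)-p',y-y'\rangle\ge-2R\varepsilon$ for all $y$. For $y_\varepsilon=T_\varepsilon^{-1}(p)$, this implies
$$\langle p-p',y_\varepsilon-y'\rangle\ge-\varepsilon\big(2R+\|y'\|^2/4\big).$$
By maximality, every cluster point of $y_\varepsilon$ as $\varepsilon\to0$ lies in $T^{-1}(p)$. In particular, $\|y_\varepsilon\|\to\infty$ if $p\notin\operatorname{ran}T$. If $p\in\operatorname{int}(\operatorname{ran}T)$, the choices $p'=p\pm\delta e_i$ with $\delta$ small show that $y_\varepsilon$ stays bounded. Almost every $p$ falls under one of these two cases. Dominated convergence now gives
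$$\int\chi\det\nabla T_\varepsilon\,dy=\int\chi(T_\varepsilon^{-1}(p))\,dp\longrightarrow\int\chi\,d\mu_T\qquad\text{for all }\chi\in C_c(\mathbb R^n).$$

For $T=U+jV$, the determinant is a polynomial in $j$ of degree at most $n$, so its finite difference of order $n+1$ vanishes. Therefore
$$\sum_{j=0}^{n+1}(-1)^j\binom{n+1}{j}\mu_{U+jV}=0,$$
and the inequality follows. □

**Proposition 4.1.** *Let $U$ be maximal monotone on $\mathbb R^n$ with bounded range, let $A$ be monotone, and put $E=\{y:L(A(y))\not\subset L(U(y))\}$. Then $U(E)$ is a null set.*

**Proof.** By Theorem 3.1, we may assume that $A=\partial k$ with $k$ Lipschitz and convex. For each $y\in E$, there is a unit vector $e\perp L(U(y))$ such that $J_e(y)$ has positive length. Let $E_c$ consist of those $y$ for which $e$ can be chosen with this length greater than $c$. It suffices to show that $U(E_c)$ is null for each $c>0$.

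Fix $\delta>0$. For $e$ in a countable dense subset of the unit sphere and for rational $\alpha$, consider the Borel set
$$F(e,\alpha)=\big\{y:\ \max\langle U(y),e\rangle-\min\langle U(y),e\rangle<\delta,\quad[\alpha,\alpha+c]\subset J_e(y)\big\}.$$
These sets cover $E_c$.

Let $F$ be a nonempty Borel subset of one of them. Let $s$ run through the numbers $\alpha,\alpha+\delta,\alpha+2\delta,\dots$ in $[\alpha,\alpha+c]$; there are at least $c/\delta$ of these. By (3.2),
$$\partial k_s(y)\subset\partial k(y)\cap\{p:\langle p,e\rangle=s\}\quad\text{for }y\in F.$$
For fixed $j\ge1$, the sets $(U+j\partial k_s)(F)$ are thus contained in $(U+j\partial k)(F)$.

These sets are pairwise disjoint outside the null set where $(U+j\partial k)^{-1}$ is multivalued. Indeed, a point outside that null set and common to the sets with indices $s\ne s'$ would come from a single $y\in F$. There would then be $x,x'\in U(y)$ with $|\langle x-x',e\rangle|=j|s-s'|\ge\delta$, contrary to the definition of $F(e,\alpha)$.

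Apply Lemma 4.1 with $V=\partial k_s$ and sum over $s$. We obtain
$$\frac c\delta\,\mu_U(F)\le\rho(F),\qquad\text{where }\ \rho=\sum_{j=1}^{n+1}\binom{n+1}{j}\mu_{U+j\partial k}.$$
The finite measure $\rho$ does not depend on $e$, $\alpha$ or $\delta$. Partition the union of the sets $F(e,\alpha)$ into countably many such sets $F$ and add the inequalities. The outer measure of $U(E_c)$ is then at most $\delta\rho(\mathbb R^n)/c$. Let $\delta\to0$. □

**Theorem 4.1.** *Suppose that $A$ is monotone and $B$ is maximal monotone on $\mathbb R^n$. Then, for almost every $x$,*
$$L(A(y))\subset L(B^{-1}(y))\quad\text{for all }y\in B(x).$$
*If, in addition, $B$ is strictly monotone, then $A(B(x))$ has at most one point for almost every $x$.*

**Proof.** Let $K$ be a closed ball whose interior meets $\operatorname{dom}B$, and put $U=(B^{-1})_K$. Let $x\in\operatorname{int}K$ and $y\in B(x)$. By (2.1), the convex sets $U(y)$ and $B^{-1}(y)$ both contain $x$ and coincide near $x$. Hence $L(U(y))=L(B^{-1}(y))$. If the inclusion fails at $x$, then $x$ lies in the null set $U(E)$ of Proposition 4.1. Exhausting $\mathbb R^n$ by balls proves the first assertion.

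If $B$ is strictly monotone, then $B^{-1}(y)=\{x\}$ for $y\in B(x)$. Since $B(x)$ has at most one point almost everywhere, the second assertion follows. □

For $x\in\operatorname{int}(\operatorname{dom}g)$, put
$$Z_g(x)=\{w:D_g(w,x)=0\}=(\partial g)^{-1}(\nabla g(x)).$$

**Theorem 4.2.** *Suppose that $g$ is a proper lower semicontinuous convex function on $\mathbb R^n$ that is differentiable on $\operatorname{int}(\operatorname{dom}g)\ne\emptyset$. Then, for every $f:\mathbb R^n\to(-\infty,+\infty]$ and every $\lambda>0$,*
$$L(P_\lambda f(x))\subset L(Z_g(x))\quad\text{for almost every }x\in\operatorname{int}(\operatorname{dom}g).$$
*Consequently, the following statements are equivalent, and they hold whenever $g$ is Legendre.*

(i) *For every $f$ and every $\lambda>0$, the mapping $P_\lambda f$ has at most one value almost everywhere.*

(ii) *$Z_g(x)=\{x\}$ for almost every $x\in\operatorname{int}(\operatorname{dom}g)$.*

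**Proof.** Let $h=\lambda f+g$, and let $A(y)$ be the set of points of $\operatorname{dom}h$ that minimize $h-\langle y,\cdot\rangle$. Adding two minimality inequalities shows that $A$ is monotone. Since $P_\lambda f=A\circ\nabla g$, Theorem 4.1 with $B=\partial g$ gives the inclusion. Hence (ii) implies (i).

For $f=0$ we have $P_\lambda f=Z_g$, so (i) implies (ii). Finally, $g$ is affine on the convex set $Z_g(x)\subset\operatorname{dom}\partial g$. If $g$ is Legendre, this set is therefore $\{x\}$. □

**Remark 1.** For a Legendre kernel, Theorem 4.1 applies in the same way to the Bregman resolvent $(\nabla g+\lambda T)^{-1}\circ\nabla g$ of any operator $T$ for which $\nabla g+\lambda T$ is monotone. It also applies to the farthest-point mapping $x\mapsto\operatorname{arg\,max}_{w\in C}D_g(w,x)$ of a set $C\subset\operatorname{dom}g$, whose negative has the form $A\circ\nabla g$ with $A$ monotone. Thus the almost everywhere conclusions of [6, Facts 3.5 and 4.4] need neither coercivity nor a hypothesis on the Hessian.

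The gradient formula obtained in [1, Section 3] for $C^2$ kernels now holds almost everywhere without that assumption.

**Corollary 4.1.** *Suppose that $g$ is Legendre and 1-coercive. Let $f$ be proper, lower semicontinuous and prox-bounded in the sense of [1], with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and let $\lambda\in(0,\lambda_f)$. Then, at almost every $x\in\operatorname{int}(\operatorname{dom}g)$, the set $P_\lambda f(x)$ is a singleton, $e_\lambda f$ is differentiable, and*
$$\nabla e_\lambda f(x)=\frac1\lambda\nabla^2g(x)\big(x-P_\lambda f(x)\big).$$

**Proof.** Let $h=\lambda f+g$. By [1, Theorems 2.2 and 2.4], the set $P_\lambda f(x)$ is nonempty, the conjugate $h^*$ is finite, and $\lambda e_\lambda f=(g^*-h^*)\circ\nabla g$. Also $P_\lambda f(x)\subset\partial h^*(\nabla g(x))$.

By Theorem 4.1, $h^*$ is differentiable at $\nabla g(x)$ for almost every $x$. The mapping $\nabla g$ is differentiable almost everywhere [8], with symmetric derivative, and $\nabla g^*(\nabla g(x))=x$. The chain rule gives the formula. □

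The next example shows that the exceptional set need not be small in dimension, even for a smooth kernel and a two-point set.

**Example 4.1.** Let $n\ge2$, and let $\psi:\mathbb R^{n-1}\to\mathbb R$ be bounded and continuous. Write points of $\mathbb R^n$ as $(z,t)$. Take a smooth convex function $\theta$ that vanishes on $(-\infty,0]$ and satisfies $0<\theta'<1$ and $\theta''>0$ on $(0,\infty)$. For a convex paraboloid $\pi\ge\psi$, the function
$$\gamma(z,t)=\pi(z)+\theta(t-\pi(z))=\sup_{0\le a\le1}\{(1-a)\pi(z)+at-\theta^*(a)\}$$
is smooth and convex. Both $\partial_t\gamma$ and $\partial_t^2\gamma$ are positive on $\{t>\pi\}$ and zero elsewhere. Countably many of the sets $\{t>\pi\}$ cover $\{t>\psi\}$. Repeat the construction with $(-\psi,-t)$ in place of $(\psi,t)$.

Sum all these functions with positive weights so small that the series converges in $C^\infty$ on compact sets. Add $\|z\|^2+\chi(t)$, where $\chi\ge0$ is smooth, convex, 1-coercive, and zero on the range of $\psi$. The result is a strictly convex 1-coercive function $g\in C^\infty(\mathbb R^n)$, and $\partial_tg$ vanishes exactly on the graph of $\psi$.

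Choose $c_1\ne c_2$ on the $t$-axis with $g(c_1)=g(c_2)$, and let $f$ be the indicator function of $\{c_1,c_2\}$. Since
$$D_g(c_1,x)-D_g(c_2,x)=\langle\nabla g(x),c_2-c_1\rangle,$$
the mapping $P_\lambda f$ is multivalued exactly on the graph of $\psi$. The graph of a bounded continuous function can have Hausdorff dimension $n$.

Theorem 4.1 does not extend to three operators.

**Example 4.2.** Let $\Gamma=\{\sum_{i\ge1}d_i5^{-i}:d_i\in\{0,1\}\}$. The functional $(a,b)\mapsto a+2b$ is injective on the compact set $\Gamma\times\Gamma$. By Tietze's theorem, in suitable orthonormal coordinates this set lies in the graph of a bounded continuous function. Let $g$ and $P_\lambda f=A\circ\nabla g$ be given by Example 4.1 for that graph.

Let $\omega$ be an increasing homeomorphism of $\mathbb R$ that maps a Cantor set $\Gamma'$ of positive measure onto $\Gamma$. Then $B(x_1,x_2)=(\omega(x_1),\omega(x_2))$ is the gradient of a Legendre function, and $A\circ\nabla g\circ B$ is multivalued on $\Gamma'\times\Gamma'$, a set of positive measure.

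We close with a consequence for optimal transport with quadratic cost. For probability measures with finite second moments, Gigli [22] proved that the optimal plans from $\nu$ to *all* targets are induced by maps exactly when $\nu$ vanishes on d.c. hypersurfaces. The following result shows that it suffices to test *one* absolutely continuous target, chosen arbitrarily.

**Corollary 4.2.** *Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^n$. Let $\varphi$ be a proper lower semicontinuous convex function with $\mu(\operatorname{dom}\varphi)=1$, and let $\nu$ be the image of $\mu$ under $\nabla\varphi$. The following statements are equivalent.*

(i) *$\nabla\varphi$ is injective on a Borel set of full $\mu$-measure.*

(ii) *Every monotone operator on $\mathbb R^n$ has at most one value $\nu$-almost everywhere.*

(iii) *$\nu$ vanishes on every d.c. hypersurface.*

**Proof.** Theorem 3.1 shows that (iii) implies (ii). A hypersurface written as in (3.1) consists of points where $\max\{u_1,u_2\}$ is not differentiable, so (ii) implies (iii). Applying (ii) to $\partial\varphi^*$ gives (i).

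Assume (i), and suppose that a maximal monotone operator $A$ is multivalued on a set $\Sigma$ with $\nu(\Sigma)>0$. By inner regularity, there is a compact set $C\subset\operatorname{int}(\operatorname{dom}\varphi)$ with $|C|>0$, at whose points $\varphi$ is differentiable, such that $\nabla\varphi$ maps $C$ injectively into $\Sigma$. Put
$$u(y)=\max_{x\in C}\{\langle x,y\rangle-\varphi(x)\}.$$
For $x\in C$ and $y=\nabla\varphi(x)$, the only maximizer is $x$. Hence $\partial u(y)=\{x\}$, while $L(A(y))\ne\{0\}$. Proposition 4.1 with $U=\partial u$ gives $|C|=0$, a contradiction. □
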